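# An Approximation Scheme for Fixed-Horizon Content Promotion with a Random Budget and Independent Random Diffusion Parameters

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Lin et al. (2024) introduced the candidate generation and promotion optimization (CGPO) problem. They proved that its objective is submodular, which gives a $(1-1/e)$-approximation. That guarantee survives when candidates must be chosen before the budget and the diffusion parameters are revealed. We ask whether it can be improved in this generality. **Methodology:** We approximate the objective by a weighted sum of truncated random sums, few of which matter on any one scale. We maximize this sum using Poisson approximation, matroid exchanges and linear programming. **Results:** Suppose that the budget and the parameters of different content pieces are independent and have explicit finite distributions. For every fixed horizon and any matroid constraint, we give a deterministic efficient $(1-\epsilon)$-approximation scheme for expected total adoptions. For fixed $\epsilon$, its running time is quasi-polynomial in the horizon, and it is polynomial if the budget is known. A fully polynomial scheme is impossible unless P = NP. For general concave rewards and a random budget, beating $1-1/e$ is NP-hard, so the improvement depends on the diffusion model. **Managerial Implications:** Independent uncertainty does not force a platform to accept a constant-factor loss in candidate generation. The scheme establishes this in principle, but its constants are too large for direct use.

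## 1. Introduction

A content platform first selects a set of candidates and then divides a promotion budget among them. Lin et al. (2024) model the resulting adoptions with the promotion Bass diffusion model (P-BDM) and optimize the two stages jointly. Their main result (their Theorem 3) is that total adoptions are a monotone submodular function of the candidate set. The greedy algorithm therefore attains the ratio $1-1/e$.

Submodularity is preserved by expectations. Their theorem thus also covers a platform that fixes its candidates before it learns how attractive they are or how much traffic will be available. Replacing these quantities by their means can be misleading, as two one-period examples with market size $m$ show.

**Example 1 (Uncertain content).** The platform may select two pieces and has $m$ impressions. Pieces $a$ and $b$ convert 30% of impressions. Piece $c$ converts 80% with probability $1/4$ and nothing otherwise. Mean rates give $\{a,b\}$ and $\{a,c\}$ the same value, $0.3m$. If rates are observed before promotion, $\{a,c\}$ earns $0.425m$ in expectation.

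**Example 2 (Uncertain budget).** The platform may select one piece. Piece $a$ converts 80% of impressions and has $0.1m$ non-adopters left. Piece $b$ converts 20% and has $m$ non-adopters. The budget is $0.1m$ with probability $0.8$ and $2.1m$ otherwise. At the mean budget, $b$ gains $0.1m$ and $a$ gains $0.08m$. In expectation, however, $b$ gains only $0.056m$, while $a$ still gains $0.08m$.

With known data and a cardinality constraint, the problem is a knapsack variant that has an approximation scheme (Bai and Cardonha 2023). With uncertain data, one candidate set must serve exponentially many such knapsack problems. We know of no ratio better than $1-1/e$ for this general case. This leads to our research question:

> *Can the ratio $1-1/e$ be raised to $1-\epsilon$ when candidates are chosen before the budget and the diffusion parameters are known?*

### 1.1. Contribution and Organization

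- **An approximation scheme.** The answer is yes for fixed horizons and independent, explicitly given finite distributions (Theorem 1). The scheme is deterministic, allows any matroid constraint, and places no restriction on the range of the budget. It also allows dependence through a common state with a fixed number of values. If the budget is known or has bounded spread, the horizon may be arbitrary, and the guarantee holds even for the adoptions gained through promotion.
- **A structural property beyond submodularity.** The objective is close to a layered function of small *width* (Theorem 3), and such functions can be maximized almost optimally over any matroid (Theorem 4).
- **Limits on further improvement.** Unless P = NP, there is no fully polynomial scheme. Moreover, $1-1/e$ is optimal if we allow arbitrary dependence, or arbitrary concave rewards with a random budget (Theorem 2).

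Section 2 reviews related work and Section 3 sets up the model. Section 4 presents the results and the algorithm, and Section 5 concludes. Appendix A contains all proofs.

## 2. Literature Review

Our starting point is Lin et al. (2024), whose model extends that of Bass (1969). Combine their theorem with the greedy algorithm (Nemhauser et al. 1978) or, for matroids, the continuous greedy algorithm (Calinescu et al. 2011). This gives the ratio $1-1/e$, up to an arbitrarily small evaluation error, in every setting considered here.

The closest deterministic work is Bai and Cardonha (2023). They give a fully polynomial-time approximation scheme (FPTAS) for the cardinality-constrained continuous knapsack problem with known concave piecewise-linear utilities. This essentially settles the ratio for known data and a cardinality constraint. We claim no novelty in that special case, where their dependence on $\epsilon$ is better than ours.

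A second stream concerns the selection of independent random variables. With one period, no initial adopters and a known budget that is a multiple of $m$, our problem asks to maximize the expected sum of the largest few selected variables. Under a cardinality constraint, the expected maximum has a polynomial-time approximation scheme (PTAS) due to Chen et al. (2016). Efficient schemes were given by Mehta et al. (2020) and by Segev and Singla (2020), who also treat sums of top values. Liu (2026) gives a PTAS for such sums under more general combinatorial constraints. In those problems each item has one random value and occupies one slot. Here each item has a random concave reward curve, and the capacity is itself random over an unrestricted range.

We borrow several techniques. Summarizing many light items by a compound Poisson signature is the idea of Li and Yuan (2013), based on Le Cam (1960). Enumerating over a small pool of matroid representatives is the idea of Doron-Arad et al. (2022). The final step is pipage rounding (Calinescu et al. 2007, 2011). Our contribution is the width bound for the diffusion model, together with a scheme whose exponent depends only on the width and not on the number of layers.

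## 3. Promotion Bass Diffusion Model with Uncertainty

Let $\mathcal V$ be a corpus of $n$ pieces, $m$ the market size and $L$ the horizon. Piece $v$ has parameters $\xi_v=(p_v,q_v,A_{v,0})$, where $p_v,q_v\ge0$, $p_v+q_v\le1$ and $0\le A_{v,0}\le m$. Under promotion fractions $x_{v,t}$, its adoptions follow

$$A_{v,t}=A_{v,t-1}+p_vmx_{v,t}+\frac{q_v}{m}A_{v,t-1}(m-A_{v,t-1}),\qquad 0\le x_{v,t}\le 1-\frac{A_{v,t-1}}m .$$

Let $R(U;C)$ be the maximum of $\sum_{v\in U}A_{v,L}$ subject to these dynamics and to $m\sum_{v\in U}\sum_{t=1}^Lx_{v,t}\le C$.

The platform first chooses $U$. It then observes $C$ and the parameters, and promotes optimally.

**Assumption 1 (Conditional Independence).** *There is a random state with $\nu$ possible values. Given the state, the budget $C\ge 0$ and the triples $\xi_v$, $v\in\mathcal V$, are mutually independent. All distributions have finite support and are listed explicitly with rational data.*

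Full independence is the case $\nu=1$. The coordinates of a single triple may depend on each other arbitrarily.

We write $N$ for the input length plus $L$, and logarithms are binary. We exclude the trivial case $C\equiv0$. If $C_{\min}$ and $C_{\max}$ are the smallest and largest positive values of $C$, the *spread* of the budget is

$$\rho=\max\{1,\ \min\{C_{\max},mL\}/C_{\min}\}.$$

## 4. Optimizing Content Adoptions

### 4.1. The Two-Stage Candidate Generation and Promotion Optimization Problem

Let $\mathcal I$ be the family of independent sets of a matroid on $\mathcal V$, given by an oracle. Examples are the constraint $|U|\le K$ and quotas by category. The problem is

$$F^*=\max_{U\in\mathcal I}F(U),\qquad F(U)=\mathbb E\big[R(U;C)+R(\mathcal V\setminus U;0)\big].$$

With known data and the constraint $|U|\le K$, this is the problem of Lin et al. (2024).

Since $F$ includes organic adoptions, we also consider the *lift* $G(U)=F(U)-F(\emptyset)$, whose maximum over $\mathcal I$ is $G^*$. Let $\bar o=\mathbb E\max_{v}R(\{v\};0)$. Note that $\bar o\le\min\{m,F(\emptyset)\}$.

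**Theorem 1 (Approximation Scheme).** *Let Assumption 1 hold and let $0<\epsilon<1/2$.*

*(i) A deterministic algorithm with running time $2^{(\nu\log(2L)/\epsilon)^{O(1)}}N^{O(1)}$ finds $U\in\mathcal I$ with*
$$G(U)\ge(1-\epsilon)G^*-\epsilon\bar o,\qquad\text{and hence}\qquad F(U)\ge(1-\epsilon)F^*.$$

*(ii) A deterministic algorithm with running time $2^{(\nu\log(2\rho)/\epsilon)^{O(1)}}N^{O(1)}$ finds $U\in\mathcal I$ with $G(U)\ge(1-\epsilon)G^*$.*

For fixed $\nu$ and $L$, part (i) is an efficient scheme: the degree of the polynomial does not depend on $\epsilon$. A known budget has $\rho=1$, so for fixed $\nu$ part (ii) is then an efficient scheme for all horizons.

The next theorem shows that several features of Theorem 1 are necessary.

**Theorem 2 (Hardness).** *Suppose P $\ne$ NP, and fix $\epsilon>0$.*

*(i) There is no FPTAS for $F$, even with $\nu=L=1$, a known budget and a cardinality constraint.*

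*(ii) If $\nu$ is unrestricted, no polynomial-time algorithm attains the ratio $1-1/e+\epsilon$ for $F$, even with $L=1$, a known budget and a cardinality constraint.*

*(iii) Replace each $R(\{v\};\cdot)$ by an arbitrary known, nondecreasing, concave, piecewise-linear function that vanishes at zero. With a random budget and a cardinality constraint, no polynomial-time algorithm attains the ratio $1-1/e+\epsilon$.*

*(iv) For the P-BDM with $\nu=L=1$, known parameters, a random budget and a partition matroid, no polynomial-time algorithm attains the ratio $15/16+\epsilon$ for $G$.*

By part (iii), Theorem 1(i) cannot follow from concavity alone. By part (iv), its term $\epsilon\bar o$ cannot be removed.

### 4.2. Promotion Optimization Given the Content Set

From now on we measure adoptions and budgets in units of $m$, so that $m=1$. For a realization of $\xi_v$, define

$$o_v=R(\{v\};0),\qquad g_v(c)=R(\{v\};c)-o_v,\qquad s_v=p_v(1+q_v)^{L-1}.$$

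Pieces interact only through the budget. Hence $R(U;C)-R(U;0)$ is the maximum of $\sum_{v\in U}g_v(c_v)$ over allocations $c_v\ge0$ with $\sum_v c_v\le C$.

**Lemma 1 (Gain of a Single Piece).**

*(i) The function $g_v$ is concave and nondecreasing, and it is constant on $[L,\infty)$. Also $g_v(0)=0$ and $o_v+g_v\le1$.*

*(ii) For all $c\ge0$, $g_v(c)\le s_vc$.*

*(iii) If $c\le1/2$ and $o_v+g_v(c)\le\kappa\le1/4$, then $g_v(c)\ge(1-3\kappa)s_vc$.*

*(iv) For rational $c>0$ and $\delta\in(0,1)$, a rational number in $[(1-\delta)g_v(c),g_v(c)]$ is computable in polynomial time.*

Part (iii) is what general concave rewards lack. Under a small budget, a piece either has an almost linear gain or already reaches a noticeable share of the market.

**Definition 1 (Layers and Width).** A *layer* is a set function
$$f(U)=\mathbb E\min\Big\{1,\sum_{v\in U}X_v\Big\},$$
where the $X_v\in[0,1]$ are independent and have explicit finite rational distributions. It is *$\eta$-fine* if $X_v\le\eta$ for all $v$. A *layered function* is a finite sum $\Phi=\sum_iw_if_i$ of layers with positive rational weights. Its *$\eta$-width* is the maximum, over $w>0$, of the number of layers that are not $\eta$-fine and have weight in $[w,2w]$.

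Every layered function is monotone and submodular. The class includes coverage functions, so the bound on the width is what makes the next theorem useful.

**Theorem 3 (Bounded Width).** *Let Assumption 1 hold, and let $\delta\le1/10$ and $\eta\le\delta^2$ be reciprocals of positive integers. In time polynomial in $N$, $1/\delta$ and $\log(1/\eta)$, one can construct layered functions $\Phi_1$ and $\Phi_2$ such that:*

*(i) $\Phi_1$ has $\eta$-width $O(\nu\delta^{-2}\log(2L/\eta))$, and $|\Phi_1(U)-G(U)|\le O(\delta)(G(U)+\bar o)$ for all $U$;*

*(ii) $\Phi_2$ has $\eta$-width $O(\nu\delta^{-2}\log(2\rho/\eta))$, and $|\Phi_2(U)-G(U)|\le O(\delta)G(U)$ for all $U$.*

*The implied constants are absolute.*

Each layer corresponds to a budget and a shadow price. Very large budgets give fine layers, because no piece can absorb much of them. Very small budgets may occupy many scales, but Lemma 1(iii) lets us merge their low-price layers into a single expected maximum.

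### 4.3. Candidate Generation

Fix an integer $k\ge30$, and put $\eta=k^{-14}$ and $r=16k^{11}$. Let $\Phi$ be a layered function of $\eta$-width at most $k$. Call its $\eta$-fine layers *fine* and the others *coarse*. Delete every $v$ with $\{v\}\notin\mathcal I$, and let $\mathcal P$ be the matroid polytope.

We identify a set with its indicator vector. For $y\in[0,1]^{\mathcal V}$, let $f_i(y)$ be the expected value of $f_i$ on a random set that contains each $v$ independently with probability $y_v$. This is the multilinear extension. Write $X_{iv}$ for the variables of layer $i$, and let $\mu_i(y)=\sum_vy_v\mathbb EX_{iv}$.

**4.3.1. Core layers.** Round each $X_{iv}$ independently at random, preserving its conditional mean. In coarse layers, round to the adjacent multiples of $k^{-2}$. In fine layers, round to $\{0,\eta\}$. This operation acts on distributions, so it is deterministic.

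For the rest of this subsection, $\Phi$ denotes the rounded function and $\mathrm{OPT}$ its maximum over $\mathcal I$. Convolution on the lattice evaluates $\Phi(y)$ exactly, in time polynomial in $k$ and the input length.

The greedy algorithm is a $1/2$-approximation for monotone submodular maximization over a matroid (Fisher et al. 1978). It therefore yields $Z$ with $\mathrm{OPT}\le Z\le2\,\mathrm{OPT}$, and we may assume $Z>0$. A coarse layer is *light* if $w_i<Z/k^2$, *heavy* if $w_i>kZ$, and *core* otherwise. Define

$$\Gamma(y)=\sum_{i\text{ core}}w_if_i(y),\qquad H(y)=\sum_{i\text{ fine or heavy}}w_i\min\{1,\mu_i(y)\},\qquad \ell(B)=\sum_{v\in B}H(\{v\}).$$

**Lemma 2 (Decomposition).**

*(i) Rounding multiplies the value of each set by a factor in $[1-1/k,1]$.*

*(ii) There are at most $k^2$ core layers, and their total weight is at most $2k^2Z$.*

*(iii) For $y\in\mathcal P$,*
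$$(1-1/k)\big(\Gamma(y)+H(y)\big)\le\Phi(y)\le\Gamma(y)+H(y)+2Z/k.$$
*In particular, $\Gamma+H\le2Z$ on $\mathcal I$.*

*(iv) If $B$ and $S$ are disjoint, $B\cup S\in\mathcal I$ and $|B|\le r$, then*
$$(1-1/k)H(S)+\ell(B)\le H(B\cup S)\le H(S)+\ell(B).$$

By part (iv), a small set affects all the layers of $H$, however many there are, essentially through one number.

**4.3.2. Poisson approximation.** For a core layer $i$ and $1\le j\le k^2$, let $\pi_{ijv}=\Pr(X_{iv}=j/k^2)$. The *signature* $\lambda(y)$ has coordinates $\lambda_{ij}(y)=\sum_vy_v\pi_{ijv}$, and there are at most $k^4$ of them. For a set $B$ and a vector $\lambda\ge0$, define

$$\Pi(B,\lambda)=\sum_{i\text{ core}}w_i\,\mathbb E\min\Big\{1,\ \sum_{v\in B}X_{iv}+\sum_j\frac j{k^2}Y_{ij}\Big\},$$

where the $Y_{ij}$ are Poisson with means $\lambda_{ij}$ and all variables are independent. This function is nondecreasing in $\lambda$. Let $\mathcal T$ be the set of vectors whose coordinates are multiples of $k^{-5}$ in $[0,4k^3]$.

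**Lemma 3 (Poisson Approximation).**

*(i) If $y\in[0,1]^{\mathcal V}$ vanishes on $B$, then $\Gamma(\mathbf 1_B+y)\ge\Pi(B,\lambda(y))$.*

*(ii) Every set $U$ has a subset $B$ with $|B|\le r$ and $\Pi(B,\lambda(U\setminus B))\ge\Gamma(U)-2Z/k$.*

*(iii) For every $B$ and $\lambda\ge0$, some $t\in\mathcal T$ satisfies $t\le\lambda$ and $\Pi(B,t)\ge\Pi(B,\lambda)-2Z/k$.*

**4.3.3. The algorithm.** Two pieces have the same *type* if they agree in $\lfloor rk\,\ell(\{v\})/Z\rfloor$ and in every $\lfloor rk^5\pi_{ijv}\rfloor$. There are $2^{O(k^4\log k)}$ types. Within each type, grow an independent set until it is maximal in that type or has $r(k+1)$ elements. The union of these sets is the *pool* $\mathcal W$.

**Lemma 4 (Exchange).** *Let $B$ and $S$ be disjoint, with $B\cup S\in\mathcal I$ and $|B|\le r$. Let $\omega$ be nonnegative weights on $S$. Then there are $B'\subseteq\mathcal W$ and $S'\subseteq S\setminus B'$ such that $B'\cup S'\in\mathcal I$, the sets $B'$ and $B$ contain equally many pieces of each type, and $\omega(S\setminus S')\le\omega(S)/k$.*

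**Algorithm 1: Candidate Generation for a Layered Function.**

1. Round the layers. Compute $Z$, the core layers and the pool.
2. For every independent $B\subseteq\mathcal W$ with $|B|\le r$, and every $t\in\mathcal T$, solve
$$\max\big\{H(\mathbf 1_B+y):\ y\ge0,\ y_v=0\text{ for }v\in B,\ \mathbf 1_B+y\in\mathcal P,\ \lambda(y)\ge t\big\}.\tag{1}$$
3. Among the optimal points $z=\mathbf 1_B+y$ found, keep one that maximizes $\Phi(z)$.
4. Apply pipage rounding to $z$ and return the resulting set.

Problem (1) is a linear program once auxiliary variables are added for the minima in $H$. The ellipsoid method solves it in polynomial time, because $\mathcal P$ has a polynomial-time separation algorithm (Grötschel et al. 1988).

Step 4 uses the following result of Calinescu et al. (2007, 2011). Given a rational $z\in\mathcal P$ and an exact oracle for the multilinear extension of a monotone submodular $\Phi$, a deterministic polynomial-time algorithm finds $U\in\mathcal I$ with $\Phi(U)\ge\Phi(z)$.

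**Theorem 4 (Layered Maximization).** *Let $k\ge30$ be an integer. Given a layered function of $k^{-14}$-width at most $k$, Algorithm 1 returns an independent set whose value is at least $1-28/k$ times the optimum. Its running time is $2^{O(k^{15}\log k)}$ times a polynomial in the input length.*

## 5. Conclusion

We raised the ratio $1-1/e$ of Lin et al. (2024) to $1-\epsilon$ under a random budget, independent random parameters and any matroid constraint. For explicit finite distributions, the scheme is efficient when the horizon is fixed or the budget has bounded spread.

Two questions remain. First, when the horizon and the spread are both unrestricted, our running time is only quasi-polynomial in $L$, and we do not know whether a PTAS exists. Second, our dependence on $\epsilon$ is far from practical. Theorem 2(i) rules out a polynomial dependence, but much smaller exponents may be possible.

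## Appendix A: Proofs and Supplements

### A.1. Proofs in Section 4.2

*Proof of Lemma 1:* Drop the index $v$ and let $\phi(a)=a+qa(1-a)$. On $[0,1]$, both $\phi(a)$ and $\phi(a)+p(1-a)$ are nondecreasing, because $p+q\le1$. Feasible trajectories are nondecreasing in $t$ and stay in $[0,1]$. Let $A^0_t$ be the trajectory without promotion.

(i) Following Lin et al. (2024, Theorem 2), consider the convex program that maximizes $A_L$ subject to

$$0\le A_t\le1,\qquad A_t\le\phi(A_{t-1})+px_t,\qquad 0\le x_t\le1-A_{t-1},\qquad \sum_tx_t\le c.\tag{2}$$

We check that its value is $R(\{v\};c)$. Every true trajectory is feasible in (2). Conversely, take a feasible $(x,A)$ and define a true trajectory by

$$A'_0=A_0,\qquad x'_t=\min\{x_t,1-A'_{t-1}\},\qquad A'_t=\phi(A'_{t-1})+px'_t.$$

Suppose $A'_{t-1}\ge A_{t-1}$. If $x'_t=x_t$, then $A'_t\ge A_t$ by the monotonicity of $\phi$. Otherwise,

$$A'_t=\phi(A'_{t-1})+p(1-A'_{t-1})\ge\phi(A_{t-1})+p(1-A_{t-1})\ge A_t.$$

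By induction $A'_L\ge A_L$, so the values agree. The value of (2) is concave and nondecreasing in $c$. It is constant for $c\ge L$, because $x_t\le1$.

(ii) For any policy, $\Delta_t=A_t-A^0_t$ satisfies $0\le\Delta_t\le(1+q)\Delta_{t-1}+px_t$. Thus $\Delta_L\le s\sum_tx_t\le sc$.

(iii) Spend $c$ in period 1 and nothing afterwards. This is feasible because $A_0\le o\le1/4$. The resulting trajectory has $A_t\le\kappa$ for all $t$, and $\Delta_1=pc$. For $1\le t<L$,

$$\Delta_{t+1}=\Delta_t\big(1+q-q(A_t+A^0_t)\big)\ge\Delta_t(1+q)(1-2qA_t).$$

Also $A_{t+1}-A_t\ge\frac34qA_t$, so $\sum_{t=1}^{L-1}2qA_t\le3\kappa$. Multiplying the inequalities gives $\Delta_L\ge(1-3\kappa)sc$.

(iv) If $p=0$ or $A_0=1$, then $g\equiv0$. Otherwise,

$$1-A^0_t=(1-A^0_{t-1})(1-qA^0_{t-1})\ge p(1-A^0_{t-1}).$$

Promoting only in the last period therefore gives $g(c)\ge p\min\{c,p^{L-1}(1-A_0)\}$. So it suffices to compute $o$ and $R(\{v\};c)$ to polynomially many bits.

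For $o$, iterate $\phi$ in truncated arithmetic; each step at most doubles the previous error. For $R(\{v\};c)$, let $\zeta=\min\{c,1-A_0\}/(4L)$. The point with $x_t=\zeta$ and $A_t=p\zeta/2$ for $t\ge1$ satisfies every constraint of (2) with slack at least $p\zeta/2$. The feasible region is thus an explicitly described, bounded convex body that contains a ball whose radius has polynomial bit length. The ellipsoid method computes the optimal value to any polynomial number of bits (Grötschel et al. 1988). □

*Proof of Theorem 3:* Width is subadditive under sums and is unchanged when all weights are multiplied by one constant. We may therefore treat each state separately and average the results. So assume $\nu=1$.

**Step 1: Piecewise-linear gains.** Let $c_0=\delta C_{\min}/n$. For each realization of $\xi_v$, apply Lemma 1(iv) at the points $L(1+\delta)^{-j}$, $j=0,1,\dots$, up to the first one below $c_0$. Let $\hat g_v$ be the least nonnegative, nondecreasing, concave function on $[0,\infty)$ lying above these estimates. It is piecewise linear and constant on $[L,\infty)$. By the concavity of $g_v$,

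$$\hat g_v\le g_v,\qquad \hat g_v(c)\ge(1-2\delta)g_v(c)\quad\text{for }c\ge c_0.\tag{3}$$

Let $\hat R(U;c)$ be the maximum of $\sum_{v\in U}\hat g_v(c_v)$ subject to $\sum_vc_v\le c$, and let $\hat G(U)=\mathbb E\hat R(U;C)$.

If $(c_v)$ is feasible for a budget $c\ge C_{\min}$, then so is $((1-\delta)c_v+c_0)$. Together with (3) and concavity, this gives $(1-3\delta)G\le\hat G\le G$. It remains to approximate $\hat G$, which we may assume is not identically zero.

**Step 2: An integral of layers.** For $\theta>0$, let $d_v(\theta)$ be the total length of the segments of $\hat g_v$ whose slope is at least $\theta$. Lemma 1 gives

$$d_v(\theta)\le L,\qquad \theta d_v(\theta)\le1,\qquad d_v(\theta)=0\ \text{ for }\theta>s_v.$$

An optimal allocation fills segments in decreasing order of slope. The length it fills at slopes at least $\theta$ is $\min\{c,\sum_{v\in U}d_v(\theta)\}$. Integrating over $\theta$ and substituting $u=\theta c$, we obtain for $c>0$

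$$\hat R(U;c)=\int_0^\infty\min\Big\{1,\sum_{v\in U}\frac{d_v(u/c)}c\Big\}\,du.\tag{4}$$

The expectation of the integrand is a layer $f_{c,u}(U)$ with variables $X_v=\min\{1,d_v(u/c)/c\}$. It is nonincreasing in $u$. Since $X_v\le\min\{L/c,1/u\}$, the layer is $\eta$-fine whenever $c\ge L/\eta$ or $u\ge1/\eta$.

**Step 3: Geometric grids.** Let $\psi\ge0$ be a bounded nonincreasing function on $(0,\infty)$ with bounded support, and let $a>0$. Put $u_j=a(1+\delta)^j$, $\beta_0=a$, and $\beta_j=u_j-u_{j-1}$ for $j\ge1$. Then

$$(1-\delta)\int_0^\infty\psi\ \le\ \int_0^a\psi+\sum_{j\ge1}\beta_j\psi(u_j)\ \le\ \int_0^\infty\psi.\tag{5}$$

Indeed, the middle expression integrates $\psi$ after each argument $u$ has been replaced by a number in $[u,(1+\delta)u]$.

If $\psi$ is constant on $(0,a]$, the middle expression equals $\sum_{j\ge0}\beta_j\psi(u_j)$. Any interval $[w,2w]$ contains $O(1/\delta)$ of the numbers $\beta_j$.

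In each use below, the grid is independent of $U$. Its endpoints have polynomial bit length, so it has polynomially many points.

**Step 4: Budgets at least $\eta$.** Round each such budget down to a power of $1+\delta$. Since $\hat R(U;\cdot)$ is concave, this loses at most a fraction $\delta$.

For each rounded value $c$, apply (5) to $\psi(u)=f_{c,u}(U)$. Take $a$ to be $c$ times the smallest positive slope of any realization, so that $\psi$ is constant on $(0,a]$. Multiply the weights by the probability of $c$.

Each $c$ contributes width $O(1/\delta)$, and values $c\ge L/\eta$ contribute none. The total width is $O(\delta^{-2}\log(2L/\eta))$.

To prove part (ii), treat *all* positive budgets in this way. Only rounded values between $C_{\min}/(1+\delta)$ and $\min\{C_{\max},L/\eta\}$ contribute to the width. There are $O(\delta^{-1}\log(2\rho/\eta))$ of them, which gives $\Phi_2$.

**Step 5: Budgets below $\eta$.** It remains to approximate $\mathbb E\hat R(U;C')$, where $C'=C\,\mathbb 1\{C<\eta\}$. Assume $C'\not\equiv0$. Define $Q(z)=\max\{c:\Pr(C'\ge c)\ge z\}$ for $0<z\le1$, and $Q(z)=0$ for $z>1$. By independence,

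$$\mathbb E\hat R(U;C')=\int_0^\infty\mathbb E\hat R(U;Q(z))\,dz .$$

Apply (5), taking $a$ to be the probability of the largest value of $C'$, and discard the terms with zero budget. Up to a relative loss of $\delta$, we obtain

$$\sum_i\alpha_i\,\mathbb E\hat R(U;c_i),\qquad C_{\min}\le c_i<\eta,\qquad \sum_i\alpha_i\le1.$$

Any interval $[w,2w]$ contains $O(1/\delta)$ of the weights $\alpha_i$.

Next, apply (5) with $a=\eta$ to each function $u\mapsto f_{c_i,u}(U)$. The terms with $j\ge1$ are layers of weight $\alpha_i\beta_j$, and they are fine if $u_j\ge1/\eta$. There are $O(\delta^{-1}\log(1/\eta))$ other indices $j$. For each of them, the weights $(\alpha_i\beta_j)_i$ contribute width $O(1/\delta)$. These layers therefore have total width $O(\delta^{-2}\log(1/\eta))$.

The remaining term is $\sum_i\alpha_i\mathbb EI(U;c_i)$, where $I(U;c)$ is the part of the integral (4) over $(0,\eta]$.

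**Step 6: Merging the remaining layers.** Fix a realization, a nonempty $U$ and $c\in[C_{\min},\eta)$. Let $v\in U$ maximize $s_v$. We claim that

$$0\le\min\{\eta,cs_v\}-I(U;c)\le10\delta\big(\hat R(U;c)+o_v\big).\tag{6}$$

The left inequality holds because the integrand in (4) is at most 1 and vanishes for $u>cs_v$. For the right inequality, there are two cases.

If $o_v+g_v(c)>\delta$, the difference is at most

$$\eta\le\delta^2\le\delta(o_v+g_v(c))\le\delta\big(o_v+2\hat R(U;c)\big),$$

where the last step uses (3).

Otherwise, Lemma 1(iii) and (3) give $\hat g_v(c)\ge(1-5\delta)s_vc\ge s_vc/2$. The difference is then at most

$$\int_0^{cs_v}\Big(1-\min\Big\{1,\frac{d_v(u/c)}c\Big\}\Big)du=cs_v-\hat g_v(c)\le5\delta s_vc\le10\delta\hat R(U;c).$$

This proves (6).

Now let $\chi_v=\sum_i\alpha_i\min\{\eta,c_is_v\}$. These variables are independent, and each is the same nondecreasing function of its own $s_v$. So one piece attains $\max_{v\in U}\chi_v$ and $\max_{v\in U}s_v$ simultaneously. By (6), replacing the remaining term by $\mathbb E\max_{v\in U}\chi_v$ changes it by at most $10\delta(\hat G(U)+\bar o)$. Finally,

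$$\mathbb E\max_{v\in U}\chi_v=\int_0^\infty\mathbb E\min\Big\{1,\sum_{v\in U}\mathbb 1\{\chi_v\ge u\}\Big\}\,du .$$

The integrand is a layer and is nonincreasing in $u$. Apply (5) once more, taking $a$ to be the smallest positive value of any $\chi_v$. This adds width $O(1/\delta)$ and error $O(\delta)(\hat G(U)+\bar o)$.

The layers from Steps 4–6 form $\Phi_1$. □

### A.2. Proofs in Section 4.3

We use the following consequence of the mean–variance bound of Scarf (1958). If $Y\ge0$ has mean $\mu$ and variance at most $h\mu$, where $h\le1$, then

$$\mathbb E\min\{1,Y\}\ge(1-\sqrt h)\min\{1,\mu\}.\tag{7}$$

To verify it, we may assume $\mu\le1$, since otherwise we can replace $Y$ by $Y/\mu$. Then

$$2\,\mathbb E(Y-1)^+=\mathbb E|Y-1|-(1-\mu)\le\sqrt{h\mu+(1-\mu)^2}-(1-\mu)\le2\sqrt h\,\mu.$$

The last step holds because $(1-\mu+2\sqrt h\mu)^2\ge(1-\mu)^2+4h\mu$. Since $\mathbb E\min\{1,Y\}=\mu-\mathbb E(Y-1)^+$, inequality (7) follows.

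*Proof of Lemma 2:* (i) Condition on the unrounded variables of a layer. The rounded sum has mean $\sum_{v\in U}X_{iv}$ and variance at most $k^{-2}$ times this mean. Apply Jensen's inequality and (7).

(ii) The interval $[Z/k^2,kZ]$ is covered by $\lceil3\log k\rceil\le k$ intervals of the form $[w,2w]$. Each contains at most $k$ coarse weights, so there are at most $k^2$ core layers. Summing a geometric series shows that the coarse weights not exceeding $w$ total at most $2kw$. Hence the core layers weigh at most $2k^2Z$, and the light layers at most $2Z/k$.

(iii) For numbers $x_v\in[0,1]$, we have $\min\{1,\sum_vx_v\}\ge1-\prod_v(1-x_v)$. Independence and Jensen's inequality therefore give

$$1-e^{-\mu_i(y)}\le f_i(y)\le\min\{1,\mu_i(y)\}.$$

The right inequality, with the bound on the light layers, gives the upper bound on $\Phi(y)$.

For the lower bound, first take a heavy layer. Every $U\in\mathcal I$ has $f_i(U)\le Z/w_i<1/k$, so $\mu_i(U)\le-\ln(1-1/k)\le1/(k-1)$. By linearity, $\mu_i\le1/(k-1)$ on all of $\mathcal P$. Hence

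$$f_i(y)\ge\mu_i(y)\big(1-\mu_i(y)/2\big)\ge(1-1/k)\mu_i(y).$$

In a fine layer, the random sum defining $f_i(y)$ has variance at most $\eta\mu_i(y)$, and (7) applies.

(iv) On independent sets, heavy layers have $\mu_i<1$, so they contribute additively to $H$. In a fine layer, $b=\mu_i(B)\le r\eta\le1/k$. For every $s\ge0$,

$$(1-1/k)\min\{1,s\}+b\le\min\{1,s+b\}\le\min\{1,s\}+b.$$

Take $s=\mu_i(S)$ and sum over the layers with their weights. □

*Proof of Lemma 3:* Fix a core layer $i$. For $\lambda=\lambda(y)$, the variable $\sum_j(j/k^2)Y_{ij}$ can be generated by adding, for each $v$, a Poisson$(y_v)$ number of independent copies of $X_{iv}$.

(i) Let $\psi(a)$ be the expected value of the layer when $a$ copies of $X_{iv}$ are added to an independent nonnegative remainder. The increments of $\psi$ are nonincreasing, because $\min\{1,\cdot\}$ is concave. Hence $\psi(a)\le\psi(0)+a(\psi(1)-\psi(0))$ for all integers $a\ge0$.

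Replacing a Poisson$(y_v)$ number of copies by a Bernoulli$(y_v)$ number therefore cannot decrease the value. Make this replacement for each $v$ in turn.

(ii) Let $\pi_{iv}=\Pr(X_{iv}>0)$. Call a core layer *sparse* if $\sum_{v\in U}\pi_{iv}\le4k^3$. Let $B$ consist of the pieces $v\in U$ that have $\pi_{iv}>1/(4k^6)$ in some sparse layer. Then $|B|\le k^2\cdot4k^3\cdot4k^6=r$.

Consider a sparse layer and a piece $v\in U\setminus B$. The variable $X_{iv}$ consists of a Bernoulli$(\pi_{iv})$ number of positive jumps. Its Poisson version consists of a Poisson$(\pi_{iv})$ number of jumps with the same law. The two counts can be coupled to differ with probability at most $\pi_{iv}^2$ (Le Cam 1960). So the value of the layer changes by at most

$$\sum_{v\in U\setminus B}\pi_{iv}^2\le k^{-3}.$$

In any other core layer, count the positive jumps coming from $B$ and from the Poisson variables. This count has mean $\pi>4k^3$ and variance at most $\pi$. By Chebyshev's inequality, it is at least $\pi/2\ge k^2$ with probability at least $1-k^{-3}$. Each jump is at least $k^{-2}$, so the value of the layer is at least $1-k^{-3}$.

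Every layer thus loses at most $k^{-3}$, and Lemma 2(ii) bounds the total loss by $2Z/k$.

(iii) Truncate each coordinate at $4k^3$, and round it down to a multiple of $k^{-5}$. If a coordinate of layer $i$ is truncated, the same Chebyshev bound shows that the layer keeps a value of at least $1-k^{-3}$. Otherwise, its Poisson variables before and after rounding can be coupled to differ with probability at most $k^2\cdot k^{-5}=k^{-3}$. Again the total loss is at most $2Z/k$. □

*Proof of Lemma 4:* We modify $B$ and $S$ while keeping them disjoint and their union independent. Suppose that $e\in B\setminus\mathcal W$. Let $W$ be the part of the pool with the type of $e$, and let $B^-=B\setminus\{e\}$.

If $|W|<r(k+1)$, then $W$ is maximal in its type, so it spans $e$. The set $B^-\cup S$ does not span $e$, so it fails to span some $e'\in W$. Replace $e$ by $e'$ and leave $S$ unchanged.

If $|W|=r(k+1)$, let $T$ consist of the $\min\{|S|,rk\}$ heaviest elements of $S$. Since $|B^-\cup T|<|W|$, some $e'\in W\setminus(B^-\cup T)$ makes $B^-\cup T\cup\{e'\}$ independent. Augment this set from $B^-\cup S$ until it has at least $|B^-\cup S|$ elements. Take $B^-\cup\{e'\}$ as the new $B$, and the remaining elements of the augmented set as the new $S$. At most one element leaves $S$, and it lies outside $T$. Its weight is therefore at most $\omega(S)/(rk)$.

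Each step preserves types and reduces $|B\setminus\mathcal W|$ by one. After at most $r$ steps, $B\subseteq\mathcal W$, and the total weight lost is at most $1/k$ times the original $\omega(S)$. □

*Proof of Theorem 4:* Let $U^*$ maximize the rounded function $\Phi$ over $\mathcal I$. Take $B\subseteq U^*$ from Lemma 3(ii), and put $S=U^*\setminus B$. For $T\subseteq S$, define

$$\Psi(T)=\Pi(B,\lambda(T))+H(T).$$

Lemmas 2(iii), 2(iv) and 3(ii) give

$$\Psi(S)+\ell(B)\ge\mathrm{OPT}-4Z/k.$$

The function $\Psi$ is nonnegative, monotone and submodular, because it is a weighted sum of expectations of truncated sums. Lemmas 3(i) and 2(iii) give $\Psi(S)\le2Z$.

Order $S$ arbitrarily, and let $\omega_v$ be the marginal value of $v$ in $\Psi$ given its predecessors. Then $\omega(S)\le2Z$. By submodularity, $\Psi(S')\ge\Psi(S)-\omega(S\setminus S')$ for every $S'\subseteq S$. Lemma 4 therefore supplies $B'$ and $S'$ with

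$$\Psi(S')\ge\Psi(S)-2Z/k.$$

Next, match $B$ with $B'$ type by type. In each core layer, the variables of matched pieces have total variation distance at most $k^2/(rk^5)=1/(rk^3)$. Replacing $B$ by $B'$ thus changes $\Pi$ by at most $2k^2Z\cdot k^{-3}=2Z/k$. It changes $\ell$ by at most $Z/k$. Consequently,

$$\Pi(B',\lambda(S'))+H(S')+\ell(B')\ge\mathrm{OPT}-9Z/k.$$

Apply Lemma 2(iv), with $H(S')\le2Z$, and then Lemma 3(iii). We obtain $t\in\mathcal T$ with $t\le\lambda(S')$ and

$$\Pi(B',t)+H(B'\cup S')\ge\mathrm{OPT}-13Z/k\ge(1-26/k)\,\mathrm{OPT}.$$

The algorithm examines the pair $(B',t)$, and $y=\mathbf 1_{S'}$ is feasible in (1) for this pair. The optimal point $z$ therefore satisfies $H(z)\ge H(B'\cup S')$. By Lemma 3(i), it also satisfies $\Gamma(z)\ge\Pi(B',t)$. Lemma 2(iii) now gives $\Phi(z)\ge(1-27/k)\,\mathrm{OPT}$.

Steps 3 and 4 of the algorithm lose nothing. By Lemma 2(i), the ratio for the unrounded function is at least $1-28/k$.

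For the running time, both $|\mathcal W|$ and $|\mathcal T|$ are $2^{O(k^4\log k)}$. The algorithm examines at most $(|\mathcal W|+1)^r|\mathcal T|=2^{O(k^{15}\log k)}$ pairs, each in time polynomial in $k$ and the input length. □

### A.3. Proofs in Section 4.1

*Proof of Theorem 1:* Let $\delta$ be the reciprocal of an integer, chosen as a sufficiently small constant multiple of $\epsilon$.

By Theorem 3(i), there is an integer $T=O(\nu\delta^{-2}\log(2L))$ with $T\ge1/\delta$ such that the following holds. For every integer $k\ge 1/\delta$, the construction with $\eta=k^{-14}$ has $\eta$-width at most $15T\log k$.

Take $k=(30T)^2$. Since $\log k\le2\sqrt k$, the width is at most $k$. Theorem 4 then returns $U\in\mathcal I$ with

$$\Phi_1(U)\ge(1-28\delta)\max_{\mathcal I}\Phi_1$$

within the claimed time. Apply the error bound of Theorem 3(i) to $U$ and to a maximizer of $G$. This gives

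$$G(U)\ge(1-O(\delta))G^*-O(\delta)\bar o,$$

which is the first assertion of part (i). Adding $F(\emptyset)$ and using $\bar o\le F(\emptyset)$ gives the second.

Part (ii) follows in the same way from $\Phi_2$, with $\rho$ in place of $L$. □

*Proof of Theorem 2:* For parts (i) and (ii), take $L=C=m=1$ and $q_v=A_{v,0}=0$. Then $F(U)=\mathbb E\max_{v\in U}p_v$.

(i) Exact maximization of this objective is known to be NP-hard (Chen et al. 2016, Mehta et al. 2020). We give a reduction with an inverse-polynomial gap, from the NP-complete independent set problem on cubic graphs (Garey and Johnson 1979).

Let the pieces be the vertices, let $K$ be the target size, and number the edges $e=1,\dots,M$. Put $\gamma=1-1/(KM)$ and $b_e=\gamma^{M-e}$, so that $b_e^K\ge1/4$. Define $0=z_0<z_1<\dots<z_M\le1$ by $z_e-z_{e-1}=b_e^{-K}/(4M)$. Let the $p_v$ be independent and supported on these points, with

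$$\Pr(p_v<z_e)=b_e\,\gamma^{\mathbb 1\{v\in e\}}.$$

These probabilities are nondecreasing in $e$, because $b_{e+1}\gamma=b_e$. Suppose that $|U|=K$ and that $U$ spans $\iota(U)$ edges. Then

$$F(U)=z_M-\frac1{4M}\sum_e\gamma^{|U\cap e|}=z_M-\frac{M-3K(1-\gamma)}{4M}-\frac{\iota(U)}{4K^2M^3}.$$

We have $F\le1$, and any smaller set can be padded to size $K$ without loss. An FPTAS run with accuracy below $1/(4K^2M^3)$ would therefore minimize $\iota(U)$ and decide the instance.

(ii) Take a maximum coverage instance with sets $E_v$. Let the state be a uniformly random element $j$ of the universe, and put $p_v=\mathbb 1\{j\in E_v\}$. Then $F(U)$ is the fraction of the universe covered. It is NP-hard to approximate maximum coverage within $1-1/e+\epsilon$ (Feige 1998).

(iii) and (iv) Both parts use one construction. Take rational weights $W_j>0$ and numbers $b_{vj}\in[0,1]$ for $j=1,\dots,J$, and an integer $\Lambda\ge2$. Let the budget equal $\Lambda^{-2j}$ with probability $W_j\Lambda^j/\Sigma$, where $\Sigma=\sum_jW_j\Lambda^j$. Let $g_v$ be the concave function that has, for each $j$, a segment of length $b_{vj}\Lambda^{-2j}$ and slope $\Lambda^{j-J}$, and is constant afterwards.

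At budget $\Lambda^{-2j}$, the segments with index $j$ can earn exactly

$$\Lambda^{-j-J}\min\Big\{1,\sum_{v\in U}b_{vj}\Big\}.$$

All steeper segments together are worth at most $2n\Lambda^{-j-J-1}$. Flatter segments can earn at most $\Lambda^{-j-J-1}$ with this budget. Hence, for every $U$,

$$0\le\Sigma\Lambda^JG(U)-\sum_jW_j\min\Big\{1,\sum_{v\in U}b_{vj}\Big\}\le\frac{2n+1}{\Lambda}\sum_jW_j.$$

We can choose $\Lambda$ of polynomial bit length so that the right-hand side is an arbitrarily small constant fraction of the optimum.

For part (iii), set $W_j=1$ and $b_{vj}=\mathbb 1\{j\in E_v\}$. There are no organic adoptions, so $F=G$, and the result follows from Feige (1998).

For part (iv), we reduce from maximum budgeted allocation. In that problem, each item $a$ is assigned to at most one agent $j$, and agent $j$ pays the smaller of its budget $W_j$ and the sum of its bids $\beta_{aj}\le W_j$ on the items it receives. Approximating the maximum total payment within $15/16+\epsilon$ is NP-hard (Chakrabarty and Goel 2010).

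Create a piece $v=(a,j)$ for each item–agent pair, with $b_{vj}=\beta_{aj}/W_j$ and $b_{vj'}=0$ for $j'\ne j$. A partition matroid allows at most one piece per item. Each $g_v$ now has a single rising segment, so it is the P-BDM gain for

$$L=1,\qquad p_v=\Lambda^{j-J},\qquad q_v=0,\qquad A_{v,0}=1-b_{vj}\Lambda^{-2j}.$$

The estimate above transfers the hardness to $G$. □
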